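# Stability of Projections onto Convex Cones in Hilbert Space

Claude

*Autonomous unpublished manuscript*

The projections of a real Hilbert space onto its closed convex cones are the maps $n$ for which $\langle n(x),y-n(y)\rangle\le 0$, with equality when $x=y$. We ask whether a positively homogeneous map which satisfies these relations up to an error $\varepsilon\in(0,1]$ on unit vectors is close, on the unit sphere, to such a projection. We prove that either $\|n(x)+n(-x)\|\le 8\varepsilon$ on the sphere, or $n$ is within $132\sqrt\varepsilon$ of a projection, whatever the dimension. The nearly odd maps are a real exception: in infinite dimensions they can be at distance at least $1/2$ from every projection onto a cone, however small $\varepsilon$ is. In dimension $d\ge3$ the worst distance has the exact order $\min\{1,\sqrt\varepsilon+\varepsilon\log d\}$. We apply these results to the algebraic characterization of Ingram and Marsh, and to unions of rays which are almost closed under addition.

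## I. INTRODUCTION

Throughout, $H$ is a nonzero real Hilbert space and $B$ is its closed unit ball. The nearest point map of a non-empty closed convex set $D$ is denoted by $p_D$. By a *cone* we mean a closed convex cone containing $0$. For a positively homogeneous map $f$ we put $\|f\|=\sup_{\|x\|=1}\|f(x)\|$. Whenever $n:H\to H$ is given, $m$ stands for $I-n$.

Ingram and Marsh [7, Corollary 1] proved that a continuous map $n$ is the projection onto a cone exactly when it has the following properties:

(1) $n^2=n$;

(2) $n$ is positively homogeneous;

(3) $n(x+y)=n(x)+n(y)$ if and only if $\langle n(x),m(y)\rangle=\langle m(x),n(y)\rangle=0$.

They call the last property *face-linearity*. Their theorem recognizes a projection without any knowledge of the cone. Our subject is whether this remains possible when the relations are known only approximately.

For $0\le\varepsilon\le1$, call a positively homogeneous map $n$ an *$\varepsilon$-projection* if
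$$\langle n(x),m(y)\rangle\le\varepsilon\|x\|\|y\|\quad\text{and}\quad\langle n(x),m(x)\rangle\ge-\varepsilon\|x\|^2\qquad(x,y\in H).$$
The $0$-projections are the projections onto cones. In Section V we show that a sequence of positively homogeneous maps satisfies (1) and (3) asymptotically if and only if it eventually consists of $\varepsilon_k$-projections with $\varepsilon_k\to0$. Put
$$\rho(n)=\inf\{\|n-p_K\| : K\text{ is a cone in }H\}.$$

QUESTION 1. *If $n$ is an $\varepsilon$-projection and $\varepsilon$ is small, must $\rho(n)$ be small?*

The exact theory goes back to Moreau [12] and Zarantonello [15]. Converses of Moreau's decomposition theorem are given in [13, 14]. Ingram and Marsh were motivated in part by the convexity problem for Chebyshev sets, to which Bardamov and Skvortsov [1] have since given a negative answer. Error bounds for approximate projections onto a known cone are obtained in [5]. In Question 1 the cone has to be found, and the obvious candidate fails. For example, $(x_1,x_2)\mapsto(x_1,\varepsilon x_2)$ is an $\varepsilon$-projection whose range is the whole plane.

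Dimension often enters stability problems of this type. It does so for approximately convex functions and sets [3, 6], for quasi-linear maps [4, 9], and for almost isometries of a ball [8, 10]. We know of no earlier treatment of Question 1.

The answer depends on the *asymmetry*
$$\alpha(n)=\sup_{\|x\|=1}\|n(x)+n(-x)\|.$$
For a true projection, the asymmetry vanishes exactly when the cone is a subspace. We say that an $\varepsilon$-projection is *nearly odd* if $\alpha(n)\le8\varepsilon$. For $0<\varepsilon\le1$ we prove the following.

* If an $\varepsilon$-projection $n$ is not nearly odd, then $\rho(n)\le132\sqrt\varepsilon$, in every Hilbert space (Theorem 1). The exponent $1/2$ is best possible.
* Every infinite dimensional $H$ has a continuous, odd, idempotent $\varepsilon$-projection with $\rho(n)\ge1/2$ (Theorem 3).
* In dimension $d\ge3$, the supremum of $\rho(n)$ over all $\varepsilon$-projections is $\min\{1,\sqrt\varepsilon+\varepsilon\log d\}$, up to absolute constant factors (Theorem 4).

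Thus the case of subspaces, on which the characterization in [7] was modelled, is the only unstable one. Any failure of stability produces a nontrivial twisted sum of Hilbert spaces, and adding a single dimension to $H$ always removes the failure.

The main new ingredient is the construction of the cone in Section III. For nearly odd maps we adapt known tools: a dyadic estimate of the kind used by Enflo, Lindenstrauss and Pisier [4], the Gaussian argument behind Maurey's extension theorem [11], and logarithmic spirals like those in [8, 9, 10]. The letters $c_0$ and $C$ denote positive absolute constants, which may change from line to line.

## II. CONVEX CONES AND APPROXIMATE PROJECTIONS

The dual of a cone $K$ is $K^*=\{v:\langle u,v\rangle\le0\text{ for all }u\in K\}$. We use two facts from [12]. First, $u=p_K(x)$ if and only if $u\in K$, $x-u\in K^*$ and $\langle u,x-u\rangle=0$. Second, $p_K$ is the gradient of $\frac12\|p_K(\cdot)\|^2$.

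A vector $v$ is *normal* to a closed convex set $D$ at $a\in D$ if $\langle c-a,v\rangle\le0$ for all $c\in D$. This is equivalent to $p_D(a+v)=a$. The map $p_D$ is non-expansive. If $0\in D$, then $p_D(x)$ and $x-p_D(x)$ have norm at most $\|x\|$. We often write $nx$ for $n(x)$.

LEMMA 1. *Let $n$ be an $\varepsilon$-projection.*

(i) *$|\langle nx,mx\rangle|\le\varepsilon\|x\|^2$, and $\|n\|,\|m\|\le2$.*

(ii) *If $x=u+v$, then*
$$\|nx-u\|^2=\langle nx-u,v\rangle+\langle u,mx\rangle-\langle nx,mx\rangle.$$

(iii) *The orthogonal direct sum of $n$ and another $\varepsilon$-projection is an $\varepsilon$-projection.*

(iv) *The $0$-projections are exactly the projections onto cones.*

*Proof.* The first claim of (i) is part of the definition, and it gives $\|nx\|^2+\|mx\|^2\le3\|x\|^2$. Part (ii) follows from $nx-u=v-mx$, and (iii) from the Cauchy–Schwarz inequality.

For (iv), suppose $\varepsilon=0$ and let $K$ be the cone generated by $n(H)$. Then $mx\in K^*$ and $mx\perp nx$, so $n=p_K$. The converse follows from the same criterion. ∎

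Homogeneity is not a real restriction. Suppose that $n$ is any function on $B$ with $\langle nx,my\rangle\le\varepsilon$ and $\langle nx,mx\rangle\ge-\varepsilon$ for $x,y\in B$. Its restriction to the sphere extends to an $\varepsilon$-projection $\tilde n$. Part (ii), applied to $\tilde n$ with $u=nx$, gives $\|\tilde nx-nx\|\le2\sqrt\varepsilon$ on $B$.

The next lemma shows that a small amount of asymmetry forces a large amount.

LEMMA 2. (i) *If $n$ is an $\varepsilon$-projection with $\alpha(n)>8\varepsilon$, then $\alpha(n)>1/2$, and there is a unit vector $e$ such that*
$$\langle e,my\rangle\le4\varepsilon\|y\|,\qquad\langle e,ny\rangle\ge-4\varepsilon\|y\|\qquad(y\in H).$$

(ii) *If the cone $K$ is not a subspace, then $\alpha(p_K)\ge1$.*

*Proof.* Let $x$ be a unit vector with $w=n(x)+n(-x)\ne0$, and put $e=w/\|w\|$. We also have $w=-m(x)-m(-x)$. The two expressions for $w$ give
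$$\langle e,my\rangle\le\frac{2\varepsilon}{\|w\|}\|y\|,\qquad\langle e,ny\rangle\ge-\frac{2\varepsilon}{\|w\|}\|y\|.$$
Consequently
$$\alpha(n)\ge\langle n(e)+n(-e),e\rangle=1-\langle e,m(e)\rangle+\langle e,n(-e)\rangle\ge1-\frac{4\varepsilon}{\|w\|}.$$

For (i), first choose $x$ with $\|w\|>8\varepsilon$, which shows that $\alpha(n)>1/2$. Then choose $x$ again, with $\|w\|>1/2$. For (ii), observe that $p_K$ is not odd, and take $\varepsilon=0$. ∎

Call a closed convex set $D$ containing $0$ *$\kappa$-conical* if
$$\operatorname{dist}(ta,D)\le\kappa t\quad\text{whenever }a\in D,\ t\ge1,\ \|ta\|\le2.$$
The same inequality then holds for $0\le t\le1$, since in that case $ta\in D$.

If $v$ is normal to such a set at a point $a\in D\cap B$, then
$$0\le\langle a,v\rangle\le2\kappa\|v\|.\tag{$*$}$$
To see this, test normality against $0$ and against a point of $D$ within $2\kappa$ of $2a$.

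LEMMA 3. *Let $0<\varepsilon\le1/48$, and let $n$ be an $\varepsilon$-projection which is not nearly odd. There are a $33\varepsilon$-conical set $D$ and a unit vector $e\in D$ such that $\langle c,e\rangle\ge0$ for all $c\in D$, and*
$$\|nx-p_D(x)\|\le5\sqrt\varepsilon\qquad(x\in B).$$

*Proof.* Take $e$ from Lemma 2. Let $D$ be the closed convex hull of $0$, $e$, and the set $n(3B)+12\varepsilon e$. Checking these generators, and using $3\varepsilon+48\varepsilon^2\le4\varepsilon$, we obtain
$$\langle c,e\rangle\ge0,\qquad\langle c,my\rangle\le4\varepsilon\|y\|\qquad(c\in D,\ y\in H).$$

Let $z=ta$ with $a\in D$, $t\ge1$ and $\|z\|\le2$. Suppose that $r=\operatorname{dist}(z,D)>0$. The unit vector $v=(z-p_D(z))/r$ satisfies $\langle c-z,v\rangle\le-r$ for $c\in D$. Put $x=z+v$. Then $x\in3B$, so $nx+12\varepsilon e\in D$. By Lemma 1(ii),
$$0\le\|nx-z\|^2\le(-r+12\varepsilon)+12\varepsilon t+9\varepsilon.$$
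Hence $r\le33\varepsilon t$.

Finally, let $x\in B$, $u=p_D(x)$ and $v=x-u$. Since $v$ is normal to $D$ at $u$ and $\|v\|\le1$, Lemma 1(ii) gives
$$\|nx-u\|^2\le12\varepsilon+4\varepsilon+\varepsilon.\qquad∎$$

## III. APPROXIMATE PROJECTIONS WHICH ARE NOT NEARLY ODD

We now turn the set $D$ into a cone. It would not be enough to find a cone within distance $\sqrt\kappa$ of $D$ on the unit ball, since the two projections could then differ by an amount of order $\kappa^{1/4}$. The deformation must move the normals by a small amount as well as the points. We therefore push $D\cap B$ in the direction $e$, and thicken it in proportion to the height $\langle\cdot,e\rangle$.

LEMMA 4. *Let $D$ be $\kappa$-conical, where $0<\kappa\le1/64$. Suppose that $e\in D$ is a unit vector and that $\langle c,e\rangle\ge0$ for all $c\in D$. Then there is a cone $K$ such that*
$$\|p_D(x)-p_K(x)\|\le22\sqrt\kappa\qquad(\|x\|=1).$$

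*Proof.* Put $\delta=2\sqrt\kappa\le1/4$, and define
$$S=\{a+\delta e+\delta w:\ a\in D\cap B,\ w\in H,\ \|w\|\le\langle a,e\rangle\},\qquad K=\bigcup_{\mu\ge0}\mu S.$$
The admissible pairs $(a,w)$ form a closed bounded convex set, so $S$ is convex and weakly compact. For $s=a+\delta e+\delta w\in S$ we have
$$\langle s,e\rangle\ge\delta+(1-\delta)\langle a,e\rangle\ge\delta.$$
It follows that $K$ is closed and convex. Fix a unit vector $x$. There are three cases.

*Case 1: $x\in K$.* Write $x=\mu(a+\delta e+\delta w)$. Since $\langle x,e\rangle\le1$, the preceding inequality gives $\mu\le1/\delta$ and $\mu\langle a,e\rangle\le2$.

Put $z=\mu(a+\delta e)$. Then $\|x-z\|\le2\delta$, and so $\|z\|\le2$. Moreover $z$ is the point $(a+\delta e)/(1+\delta)$ of $D$ multiplied by $\mu(1+\delta)\le2/\delta$. Hence $\operatorname{dist}(z,D)\le2\kappa/\delta\le\delta$. Thus $\|p_D(x)-x\|\le3\delta$, while $p_K(x)=x$.

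*Case 2: $x\in K^*$.* Taking $w=0$ in the definition of $S$, we get $\langle a,x\rangle\le\delta$ for all $a\in D\cap B$.

Let $u=p_D(x)$ and $r=\|u\|\le1$. Since $0\in D$, we have $r^2\le\langle u,x\rangle$. If $r>0$, the point $p_D(u/r)$ lies in $D\cap B$ and is within $\kappa/r$ of $u/r$. Therefore
$$r\le\langle u/r,x\rangle\le\delta+\kappa/r.$$
This implies $r\le\delta+\sqrt\kappa\le2\delta$, while $p_K(x)=0$.

*Case 3: both $k=p_K(x)$ and $y=x-k$ are nonzero.* The vector $k$ is a positive multiple of some $s=a+\delta e+\delta w\in S$. We have $y\in K^*$ and $\langle s,y\rangle=0$. Put
$$y'=y+\delta\|y\|e,\qquad h=-\delta\langle e,y\rangle.$$

Let $a'\in D\cap B$. Testing $y\in K^*$ against the point of $S$ given by $a'$ and $w'=\langle a',e\rangle y/\|y\|$, we get $\langle a',y'\rangle\le h$. On the other hand,
$$0=\langle s,y\rangle\le\langle a,y'\rangle-h.$$
Thus $a$ maximizes $\langle\cdot,y'\rangle$ on $D\cap B$, and the maximum is $h$. The choice $a'=e$ gives $-h/\delta+\delta\|y\|\le h$. Hence
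$$\frac{\delta^2}{1+\delta}\|y\|\le h\le\delta.$$

Since $D$ meets the interior of $B$, the sum rule for normal cones (see [2]) gives
$$y'=v+\lambda a,$$
where $v$ is normal to $D$ at $a$, $\lambda\ge0$, and $\lambda=0$ unless $\|a\|=1$. If $\lambda$ were $0$, then $(*)$ would give
$$h\le2\kappa\|y'\|\le\tfrac12\delta^2(1+\delta)\|y\|.$$
This contradicts the lower bound for $h$, because $(1+\delta)^2<2$. Therefore $\|a\|=1$, and $\lambda=h-\langle a,v\rangle\le\delta$. It follows that
$$\|v-y\|\le2\delta,\qquad\|v\|\le2.$$

Let $u=\|k\|a$, which belongs to $D$. Since $\|s-a\|\le2\delta$ and $\|a\|=1$, we have $\|s/\|s\|-a\|\le4\delta$. Hence
$$\|u-k\|\le4\delta,\qquad\|x-(u+v)\|\le6\delta.$$

Finally, let $c=p_D(u+v)$. Normality at $c$, normality at $a$, and $(*)$ give
$$\|c-u\|^2\le\langle c-u,v\rangle\le\langle a,v\rangle\le4\kappa=\delta^2.$$
As $p_D$ is non-expansive, we conclude that
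$$\|p_D(x)-k\|\le6\delta+\delta+4\delta=22\sqrt\kappa.\qquad∎$$

THEOREM 1. *Let $n$ be an $\varepsilon$-projection of a real Hilbert space $H$, and suppose that $\alpha(n)>8\varepsilon$. Then there is a cone $K\subseteq H$ such that*
$$\|n(x)-p_K(x)\|\le132\sqrt\varepsilon\,\|x\|\qquad(x\in H).$$

*Proof.* The case $\varepsilon=0$ is Lemma 1(iv). If $\varepsilon>1/2112$, then $132\sqrt\varepsilon>2$ and we may take $K=\{0\}$. Otherwise apply Lemmas 3 and 4 with $\kappa=33\varepsilon$, and note that $5+22\sqrt{33}<132$. ∎

COROLLARY 1. *For every $\varepsilon$-projection $n$ of $H$, nearly odd or not, there is a cone $K\subseteq H\oplus\mathbf R$ such that*
$$\|(nx,0)-p_K(x,0)\|\le132\sqrt\varepsilon\,\|x\|\qquad(x\in H).$$

*Proof.* If $\varepsilon\ge1/8$, take $K=\{0\}$. Otherwise apply Theorem 1 to $(x,t)\mapsto(nx,\max\{t,0\})$. This is an $\varepsilon$-projection with asymmetry at least $1$. ∎

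The square root cannot be improved, even in three dimensions.

EXAMPLE 1. *If $\dim H\ge3$ and $0<\varepsilon\le1$, there is an $\varepsilon$-projection with $\alpha(n)\ge1$ and $\rho(n)\ge\sqrt\varepsilon/2$.*

*Proof.* In $\mathbf C\oplus\mathbf R$ let $K=\{(z,s):|z|\le s\}$, so that $K^*=-K$. On $K\cup K^*$ put $n=p_K$. Every other vector has a unique representation
$$x=a(\omega,1)+b(\omega,-1),\qquad a,b>0,\quad|\omega|=1.$$
For such $x$, put $\psi=\min\{a,b\}\le\|x\|/2$ and define
$$nx=a(\omega,1)+\sqrt\varepsilon\,\psi\,(i\omega,0).$$

Then $\|nx\|,\|mx\|\le\|x\|$ and $\langle nx,mx\rangle=-\varepsilon\psi^2$. Moreover
$$\operatorname{dist}(nx,K)\le\sqrt{a^2+\varepsilon\psi^2}-a\le\varepsilon\|x\|/4,$$
and likewise $\operatorname{dist}(mx,K^*)\le\varepsilon\|x\|/4$. Comparing $nx$ with $p_K(nx)$, and $my$ with $p_{K^*}(my)$, we get $\langle nx,my\rangle\le\varepsilon\|x\|\|y\|/2$ for all $x,y$. So $n$ is an $\varepsilon$-projection. The vector $(0,1)$ shows that $\alpha(n)\ge1$. Extend $n$ to $H$ by a zero direct summand.

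Along the circle $\{(\omega,0):|\omega|=1\}$, the tangential component of $n$ is constantly $\sqrt\varepsilon/2$. A projection onto a cone is a gradient, so its tangential component has mean zero. Hence $\rho(n)\ge\sqrt\varepsilon/2$. ∎

## IV. NEARLY ODD APPROXIMATE PROJECTIONS

In this section $0<\varepsilon\le1$. We first show that a nearly odd $\varepsilon$-projection almost satisfies the identities of a linear projection.

LEMMA 5. *Let $n$ be a nearly odd $\varepsilon$-projection, and let $x,y\in H$.*

(i) $|\langle nx,my\rangle|\le17\varepsilon\|x\|\|y\|$.

(ii) $\|n(x+y)-nx-ny\|\le68\varepsilon(\|x\|+\|y\|)$.

(iii) $\|nx-ny\|\le2\|x-y\|+34\varepsilon(\|x\|+\|y\|)$.

(iv) *If $z=nx+my$, then $\|nz-nx\|=\|mz-my\|\le85\varepsilon(\|x\|+\|y\|)$.*

(v) *For every bounded linear map $L$ there is a linear orthogonal projection $P$ with $\|n-P\|\le C(\varepsilon+\|n-L\|)$.*

*Proof.* (i) The upper bound holds by definition. For the lower bound, use
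$$-\langle nx,my\rangle=\langle n(-x),my\rangle-\langle n(x)+n(-x),my\rangle\le(\varepsilon+16\varepsilon)\|x\|\|y\|.$$

(ii), (iii) We have $\langle nx,z\rangle-\langle x,nz\rangle=\langle nx,mz\rangle-\langle mx,nz\rangle$. By (i), this has absolute value at most $34\varepsilon\|x\|\|z\|$. Pair the vector to be estimated with a unit vector $z$, and move $n$ to the other side in each term.

(iv) Put $w=nz-nx=my-mz$. By (i),
$$\|w\|^2=\langle my-mz,nw\rangle+\langle nz-nx,mw\rangle\le17\varepsilon(\|x\|+\|y\|+2\|z\|)\|w\|.$$
Now use $\|z\|\le2(\|x\|+\|y\|)$.

(v) Put $\eta=\|n-L\|$. If $\eta>1$, take $P=0$. Otherwise $\|L\|\le3$. By (i),
$$|\langle Lx,y-Ly\rangle|\le\eta':=17\varepsilon+5\eta$$
for unit vectors $x,y$. Thus the self-adjoint operator $T=L^\top L$ satisfies $\|L-T\|\le\eta'$, and
$$\|T-T^2\|=\|L^\top L-T^\top T\|\le12\eta'.$$
Let $P$ be the spectral projection of $T$ for $[1/2,\infty)$. Since $\operatorname{dist}(\lambda,\{0,1\})\le2|\lambda-\lambda^2|$ for real $\lambda$, we have $\|T-P\|\le24\eta'$. ∎

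THEOREM 2. *If $\dim H=d<\infty$ and $n$ is a nearly odd $\varepsilon$-projection, there is a linear orthogonal projection $P$ such that*
$$\|n-P\|\le C\varepsilon\log(d+1).$$

*Proof.* We first make $n$ measurable and odd. Choose a Borel map $\pi$ from the unit sphere to a finite subset of it, with $\|\pi(x)-x\|\le\varepsilon$. Let $f$ be the odd part of the positively homogeneous extension of $n\circ\pi$. Then $f$ is Borel and commutes with all real scalars. By Lemma 5(iii) and near oddness, $\|f-n\|\le74\varepsilon$. By Lemma 5(ii),
$$\|f(x+y)-fx-fy\|\le\gamma(\|x\|+\|y\|),\qquad\gamma=216\varepsilon.$$

Let $G$ be the convex hull in $(H\otimes H)\oplus\mathbf R$ of the points $(x\otimes y,\langle fx,y\rangle)$, where $x$ and $y$ are unit vectors. The concave function
$$\varphi(W)=\sup\{r:(W,r)\in G\}$$
is finite on a neighborhood of $0$, and so has a supergradient at $0$. This gives a linear map $L$ with
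$$\langle fx,y\rangle\le\varphi(0)+\langle Lx,y\rangle$$
for all unit vectors $x,y$. Hence $\|f-L\|\le\varphi(0)$.

Let $(0,r)\in G$, and put $q=\lceil\log_2(d^2+2)\rceil$. By Carathéodory's theorem, $(0,r)$ is a convex combination of $2^q$ generating points, where zero weights are allowed. Absorbing the square roots of the weights, we obtain vectors $x_i,y_i$, $1\le i\le2^q$, such that
$$\sum\|x_i\|^2=\sum\|y_i\|^2=1,\qquad\sum x_i\otimes y_i=0,\qquad r=\sum\langle fx_i,y_i\rangle.$$

Let $g_i$ be independent standard Gaussian variables. The vectors $X=\sum g_ix_i$ and $Y=\sum g_iy_i$ are jointly Gaussian and uncorrelated, hence independent. Therefore $\mathbf E\langle f(X),Y\rangle=0$, and
$$r=\mathbf E\Big\langle\sum g_if(x_i)-f(X),\,Y\Big\rangle\le\Big\|f(X)-\sum g_if(x_i)\Big\|_{L^2}.$$

For a dyadic interval $J$ of indices, write $X_J=\sum_{i\in J}g_ix_i$. If $J$ has halves $J'$ and $J''$, put
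$$R_J=f(X_J)-f(X_{J'})-f(X_{J''}).$$
The sum of all the $R_J$ is $f(X)-\sum g_if(x_i)$. For the intervals of one fixed length, the $R_J$ are independent. They have mean zero because $f$ is odd, and
$$\mathbf E\|R_J\|^2\le2\gamma^2\sum_{i\in J}\|x_i\|^2.$$
So their sum has $L^2$ norm at most $\sqrt2\gamma$. There are $q$ lengths, and hence $r\le\sqrt2\gamma q$.

We conclude that $\|n-L\|\le C\varepsilon\log(d+1)$. Lemma 5(v) completes the proof. ∎

THEOREM 3. *There is a continuous, odd, idempotent $\varepsilon$-projection $n$ of $H$ such that*
$$\rho(n)\ge\tfrac12\left|\sin\left(\tfrac\varepsilon4\log N\right)\right|$$
*for every positive integer $N$ with $2N\le\dim H$. If $H$ is infinite dimensional, then $\rho(n)\ge1/2$.*

*Proof.* If $H$ has finite dimension $d$, let $H_0=\mathbf C^{\lfloor d/2\rfloor}$. Otherwise let $H_0$ be the complex sequence space $\ell^2$. Regard $H_0$ as a real Hilbert subspace of $H$. We define $n$ on $H_0$ and extend it by a zero direct summand.

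For real $t$, put
$$(U_tz)_j=z_j\left(\frac{|z_j|}{\|z\|}\right)^{it},$$
with the value $0$ when $z_j=0$. The map $U_t$ preserves norms, commutes with scalars, and has inverse $U_{-t}$. It is continuous, because its coordinates are continuous and it preserves norms.

For $a,b>0$ we have $ab|\log(a/b)|\le(a^2+b^2)/2$. Hence, for unit vectors $z$ and $w$,
$$|\langle U_tz,U_tw\rangle-\langle z,w\rangle|\le|t|\sum_{z_jw_j\ne0}|z_j||w_j|\left|\log\frac{|z_j|}{|w_j|}\right|\le|t|.\tag{$**$}$$

Let $U=U_{\varepsilon/2}$, let $P$ be the orthogonal projection onto the real sequences, and set
$$n=UPU^{-1}.$$
This map is continuous, odd and idempotent. We have
$$\langle n(Uz),m(Uw)\rangle=\langle UPz,Uw\rangle-\langle UPz,UPw\rangle.$$
Since $\langle Pz,w\rangle=\langle Pz,Pw\rangle$, two applications of $(**)$ show that this has absolute value at most $\varepsilon\|z\|\|w\|$. So $n$ is an $\varepsilon$-projection.

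If $K$ is not a subspace, then Lemma 2(ii) and the oddness of $n$ give $\|n-p_K\|\ge1/2$. It remains to estimate $\|n-L\|$ when $L$ is real linear.

Put $\theta=\frac\varepsilon4\log N$, and let $e_j$ be the coordinate vectors. Direct substitution shows that, for every real $\phi$,
$$\langle nz,z\rangle=\begin{cases}\cos^2\phi&\text{if }z=e^{i\phi}e_j,\\[2pt]\cos^2(\phi+\theta)&\text{if }z=e^{i\phi}N^{-1/2}\sum_{j\le N}\pm e_j.\end{cases}$$
The average of $\langle Lz,z\rangle$ over $j\le N$ in the first family equals its average over all signs in the second. Therefore
$$2\|n-L\|\ge\max_\phi|\cos^2\phi-\cos^2(\phi+\theta)|=|\sin\theta|.$$

In infinite dimensions every $N$ is allowed. The angles $\theta$ tend to infinity with steps tending to $0$, so the supremum of $|\sin\theta|$ is $1$. ∎

We can now answer Question 1. When $d$ is infinite, we interpret $\log d$ as $\infty$.

THEOREM 4. *Let $\dim H=d\ge3$ and $0<\varepsilon\le1$. Then*
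$$c_0\min\{1,\sqrt\varepsilon+\varepsilon\log d\}\le\sup_n\rho(n)\le C\min\{1,\sqrt\varepsilon+\varepsilon\log d\},$$
*where the supremum is taken over all $\varepsilon$-projections of $H$.*

*Proof.* The upper bound follows from Theorems 1 and 2 and the inequality $\rho(n)\le2$. For infinite $d$, the lower bound is Theorem 3.

For finite $d$, put $M=\lfloor d/2\rfloor$, and take the largest $N\le M$ for which $\theta=\frac\varepsilon4\log N\le\pi/2$. Either $N=M$ or $\theta\ge1$. So Theorem 3 gives the lower bound $c_0\min\{1,\varepsilon\log M\}$. Example 1 gives the lower bound $\sqrt\varepsilon/2$. Since $d\le3M$ and $\varepsilon\le\sqrt\varepsilon$, these two bounds imply the assertion. ∎

The map in Theorem 3 is a linear projection seen through a nonlinear change of variables which almost preserves inner products. After trivial summands are added, every nearly odd $\varepsilon$-projection has approximately this form. The proof is a version of the familiar Eilenberg swindle.

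THEOREM 5. *Let $n$ be a nearly odd $\varepsilon$-projection of $H$. Define $\hat n$ on $\ell^2(\mathbf Z;H)$ to act as $0$ on the negative coordinates, as $n$ on coordinate $0$, and as $I$ on the positive coordinates. There are a linear orthogonal projection $P$ and positively homogeneous maps $U,V$ of this space such that*
$$\|UV-I\|,\quad\|VU-I\|,\quad\|\hat n-UPV\|\ \le\ C\varepsilon,$$
*and each of $U,V$ changes the inner product of any two unit vectors by at most $C\varepsilon$.*

*Proof.* Let $P$ be the projection onto the positive coordinates, and put
$$(Ux)_j=nx_{j+1}+mx_j,\qquad(Vx)_j=nx_{j-1}+mx_j.$$
By Lemma 5(i) and the Cauchy–Schwarz inequality, each of $\langle Ux,Uy\rangle$, $\langle Vx,Vy\rangle$ and $\langle x,y\rangle$ is within $34\varepsilon\|x\|\|y\|$ of
$$\sum_j\big(\langle nx_j,ny_j\rangle+\langle mx_j,my_j\rangle\big).$$
This proves the assertion about inner products.

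By Lemma 5(iv), $n((Vx)_j)$ and $m((Vx)_j)$ differ from $nx_{j-1}$ and $mx_j$, respectively, by at most $85\varepsilon(\|x_{j-1}\|+\|x_j\|)$. Therefore, up to errors of $\ell^2$ norm at most $C\varepsilon\|x\|$,
$$(UVx)_j=nx_j+mx_j,\qquad(UPVx)_j=\mathbf 1_{j\ge0}\,nx_j+\mathbf 1_{j\ge1}\,mx_j.$$
The right sides are $x_j$ and $(\hat nx)_j$. The estimate for $VU$ is the same as that for $UV$. ∎

*Remark.* The appearance of the logarithm of Kalton and Peck in Theorem 3 has a general explanation. Suppose that $n_k$ is an $\varepsilon_k$-projection of $H_k$, with $\varepsilon_k\to0$ and $\inf_k\rho(n_k)>0$. By Theorem 1, we may assume that every $n_k$ is nearly odd. Let $f_k$ be its odd part. On the finitely supported sequences of the Hilbert sum $\bigoplus H_k$, define
$$\Omega(x)=\big(f_k(x_k)/\varepsilon_k\big)_k.$$

This map is homogeneous, and by Lemma 5(ii) it satisfies
$$\|\Omega(x+y)-\Omega x-\Omega y\|\le68(\|x\|+\|y\|).$$
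If it were at finite distance from a linear map, then compression to $H_k$ and Lemma 5(v) would give $\rho(n_k)=O(\varepsilon_k)$, a contradiction. By [9], a quasi-linear map at infinite distance from the linear maps defines a twisted sum which does not split. Thus every failure of stability yields a nontrivial twisted Hilbert space. The first such space was constructed in [4].

## V. ASYMPTOTICALLY FACE-LINEAR TRANSFORMATIONS AND ALMOST ADDITIVE SETS

We return to properties (1), (2) and (3). Since (3) is an equivalence, its approximate form is best expressed with sequences. Let $n_k:H_k\to H_k$ be positively homogeneous maps of Hilbert spaces. Consider the following conditions, required for all bounded sequences $x_k,y_k\in H_k$:

(1′) $\|n_k^2x_k-n_kx_k\|\to0$;

(3′) $\|n_k(x_k+y_k)-n_kx_k-n_ky_k\|\to0$ if and only if both $\langle n_kx_k,m_ky_k\rangle\to0$ and $\langle m_kx_k,n_ky_k\rangle\to0$.

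The maps are not assumed to be continuous. For a constant sequence, (3′) is a uniform version of (3), and this uniformity takes the place of continuity.

QUESTION 2. *Do* (1′) *and* (3′) *imply that $\rho(n_k)\to0$?*

THEOREM 6. *A sequence of positively homogeneous maps satisfies* (1′) *and* (3′) *if and only if there are numbers $\varepsilon_k\to0$ such that $n_k$ is an $\varepsilon_k$-projection for all large $k$.*

*Proof.* Suppose first that such numbers exist. We suppress the index $k$. Lemma 1(ii), applied at the point $nx$ with $u=nx$ and $v=0$, gives $\|n^2x-nx\|^2=O(\varepsilon)$. This is (1′).

Next put $u=nx+ny$ and $v=mx+my$. Then
$$\langle u,v\rangle=\langle nx,my\rangle+\langle mx,ny\rangle+O(\varepsilon),$$
and Lemma 1(ii) gives
$$\|n(x+y)-u\|^2\le-\langle u,v\rangle+O(\varepsilon).$$
This proves the "if" part of (3′). Conversely, suppose that $n(x+y)-u\to0$. Then $m(x+y)-v\to0$, and so $\langle u,v\rangle\to0$. The two inner products in (3′) have non-positive upper limits, and their sum tends to $0$. Hence both tend to $0$.

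Now assume (1′) and (3′). These conditions pass to subsequences, since we may put $x_k=y_k=0$ at the other indices. Taking $y_k=x_k$ in (3′), we find that
$$\sup_{\|x\|=1}|\langle n_kx,m_kx\rangle|\to0.$$
In particular, $\|n_k\|,\|m_k\|\le2$ for large $k$.

If $x_k$ is bounded and $y_k\to0$, then (3′) gives $n_k(x_k+y_k)-n_kx_k\to0$. The same holds along every subsequence. Hence, given $R,\eta>0$, there are $\delta>0$ and $k_0$ such that
$$\|n_k(x+y)-n_kx\|\le\eta\qquad(k\ge k_0,\ \|x\|\le R,\ \|y\|\le\delta).$$

Let $\mathcal U$ be a free ultrafilter on the integers $k$. Form the ultraproduct of the $H_k$, that is, the Hilbert space of bounded sequences modulo those tending to $0$ along $\mathcal U$. By the last estimate, $(x_k)\mapsto(n_kx_k)$ induces a well-defined continuous map $n$ of this space. It satisfies (1) and (2).

It also satisfies (3). Otherwise, the quantities on one side of (3′) would tend to $0$ along $\mathcal U$, while a quantity on the other side stayed away from $0$ on a member of $\mathcal U$. We could then extract a subsequence violating (3′).

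By the theorem of Ingram and Marsh, $n$ is the projection onto a cone. Therefore
$$\lim_{\mathcal U}\ \sup_{\|x\|=\|y\|=1}\langle n_kx,m_ky\rangle\le0.$$
Since $\mathcal U$ was arbitrary, the upper limit of these suprema is at most $0$. This completes the proof. ∎

COROLLARY 2. *Under* (1′) *and* (3′), *we have $\rho(n_k)\to0$ if $\liminf\alpha(n_k)>0$, or if the dimensions of the $H_k$ are bounded. On the other hand, whenever $\dim H_k\to\infty$, there are continuous, odd, idempotent, positively homogeneous maps satisfying* (1′) *and* (3′) *with $\liminf\rho(n_k)>0$.*

*Proof.* The positive statements follow from Theorems 6, 1 and 2. For the last statement, choose integers $N_k\to\infty$ with $2N_k\le\dim H_k$ for large $k$. Apply Theorem 3 with $\varepsilon_k=1/\log N_k$, and then Theorem 6. ∎

The same alternative governs the definition of a convex cone itself. For sets $A,A'$ containing $0$, let
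$$\operatorname{gap}(A,A')=\max\Big\{\sup_{a\in A\cap B}\operatorname{dist}(a,A'),\ \sup_{a'\in A'\cap B}\operatorname{dist}(a',A)\Big\}.$$

THEOREM 7. *Let $0<\varepsilon\le1/2$ and $\varepsilon'=\varepsilon\log(1/\varepsilon)$. Let $A\subseteq H$ be non-empty and closed under multiplication by non-negative scalars, and suppose that*
$$\operatorname{dist}(a+b,A)\le\varepsilon(\|a\|+\|b\|)\qquad(a,b\in A).$$

(i) *Either $\operatorname{gap}(A,-A)\le C\varepsilon'$, or $\operatorname{gap}(A,K)\le C\sqrt{\varepsilon'}$ for some cone $K$.*

(ii) *If $H$ is infinite dimensional and $\varepsilon\le1/20$, there is such a set with $A=-A$ and $\operatorname{gap}(A,K)\ge1/20$ for every cone $K$.*

*Proof.* (i) Let $A_1=A\cap B$. The map $p_B$ is non-expansive and sends $A$ to $A_1$. So $\operatorname{dist}(u,A_1)=\operatorname{dist}(u,A)$ for $u\in B$.

We begin with a standard sampling argument (compare [3]). The midpoint of two points of $A_1$ is within $\varepsilon$ of $A_1$. By induction, an average of $2^q$ such points is within $q\varepsilon$ of $A_1$. Every point of the convex hull of $A_1$ is the mean of an $A_1$-valued random vector. Averaging $2^q$ independent copies and computing the variance, we see that the point is within $2^{-q/2}$ of one of these averages.

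Take $q=\lceil2\log_2(1/\varepsilon)\rceil$. Then the closed convex hull of $A_1$ lies within $\eta=(q+1)\varepsilon\le C\varepsilon'$ of $A_1$. We may assume that $4\eta\le1$, since gaps never exceed $1$.

Let $D$ be the closed convex hull of $2A_1$. Let $n$ be the positively homogeneous map which agrees with $p_D$ on the unit sphere. Then $n$ fixes $A$. For a unit vector $x$ we have $\operatorname{dist}(nx,A_1)\le2\eta$, and hence $\operatorname{dist}(2nx,D)\le4\eta$. As in $(*)$,
$$0\le\langle nx,mx\rangle\le4\eta.$$
By normality, $\langle c,mx\rangle\le4\eta$ for all $c\in D$. Thus $n$ is a $4\eta$-projection.

If $\alpha(n)\le32\eta$, then for $a\in A_1$,
$$\operatorname{dist}(-a,A)\le\|a+n(-a)\|+2\eta\le34\eta.$$
Otherwise Theorem 1 supplies a cone $K$ with $\|n-p_K\|\le264\sqrt\eta$. Since $n$ fixes $A$ and $p_K$ fixes $K$, it follows that $\operatorname{gap}(A,K)\le264\sqrt\eta+2\eta$.

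(ii) Let $n$ and $U$ be as in the proof of Theorem 3. Put $A=n(H)$, which is the image under $U$ of the real sequences. Since $U$ maps the unit sphere of $H_0$ onto itself, $(**)$ gives
$$\|Uz+Uw-U(z+w)\|\le\tfrac\varepsilon2(\|z\|+\|w\|+\|z+w\|).$$
So $A$ satisfies the hypothesis, and $A=-A$.

Let $K$ be a cone, and put $\gamma=\operatorname{gap}(A,K)$. For a unit vector $x$, let $u=p_K(x)$ and $v=x-u$. Since $nx\in A\cap B$, $v\in K^*\cap B$ and $u\perp v$, we have $\langle nx-u,v\rangle\le\gamma$. Since $n$ fixes $A$ and $u$ is within $\gamma$ of $A\cap B$, we have $\langle u,mx\rangle\le\varepsilon+2\gamma$. Lemma 1(ii) and Theorem 3 now give
$$\tfrac14\le\|n-p_K\|^2\le3\gamma+2\varepsilon.$$
Hence $\gamma\ge1/20$. ∎

Theorem 5 describes the nearly odd maps only after the space has been enlarged. We do not know whether the enlargement is needed.

QUESTION 3. *Does Theorem 5 hold in $H$ itself, with $n$ in place of $\hat n$, and with an error which tends to $0$ with $\varepsilon$ independently of the dimension?*
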